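# SIZING, LEAST CHANGE OVER CONVEX SETS, AND THE CONVERGENCE OF ω-OPTIMAL SECANT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Wolkowicz proved in 1993 that the inverse-sized BFGS and sized DFP updates are the least-change secant updates for the measure

$$\omega(A)=\frac{\operatorname{trace}(A)/n}{\det(A)^{1/n}}$$

[*SIAM J. Numer. Anal.*, 30 (1993), pp. 1291–1314]. Here their theorem is extended to every closed convex set of secant matrices that has a positive definite member. It is also strengthened to a product inequality, which bounds the change accumulated over a whole run. Suppose that the optimal update is made at every iteration, over sets that contain the average Hessian along the step (or, in the dual form, its inverse). It is shown that the resulting method, with Wolfe line searches, converges from any start on every twice continuously differentiable, strongly convex function. This includes the sized DFP method, although the unsized DFP method can fail on such functions. If the unit step is tried first, then the convergence is R-superlinear. If, in addition, the Hessian is Hölder continuous at the solution, then it is two-step Q-superlinear. Examples show that the inverse-sized BFGS method can fail when either the continuity or the nonsingularity of the Hessian is dropped, and that two steps cannot be replaced by one.

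**Key words.** least-change secant methods, sizing, self-scaling, DFP update, BFGS update, convex constraints, global convergence, superlinear convergence

**AMS subject classifications.** 65K05, 90C53, 90C30, 49M37

## 1. Introduction.

Our subject is the solution of

$$\min_{x\in\Re^n}f(x),\qquad n\ge2,$$

by secant methods. We write $g$ for the gradient of $f$ and $G$ for its Hessian. At the current point $x_c$, such a method holds a symmetric positive definite (s.p.d.) approximation $B_c$ to the Hessian, and $H$ always denotes $B^{-1}$. After a step $s=x_+-x_c$, with gradient difference $y=g_+-g_c$, it selects an s.p.d. matrix $B_+$ with $B_+s=y$. We set

$$a=y^tH_cy,\qquad b=y^ts>0,\qquad c=s^tB_cs.$$

Dennis and Wolkowicz [1] proposed to select $B_+$ by means of the measure

$$\omega(A)=\frac{\operatorname{trace}(A)}{n\det(A)^{1/n}}.$$

Their main result [1, Thm. 5.1] is that $\omega(H_cB_+)$ is minimized, over all s.p.d. solutions of the secant equation, by the BFGS update of $(a/b)B_c$. This is the *inverse-sized BFGS* update. Dually, $\omega(B_cH_+)$ is minimized by the DFP update of $(b/c)B_c$, the *sized DFP* update. The scaling strategy of Oren and Luenberger [2] thus has a variational explanation. (For further work on $\omega$, see [3], [4].) The related measure

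$$\psi(A)=\operatorname{trace}(A)-\log\det(A)$$

of Byrd and Nocedal [5] yields the unsized updates, as Fletcher showed in [6]. He added sparsity constraints in [7], and Kanamori and Ohara [8], [9] replaced $\psi$ by other Bregman divergences.

The theorem in [1] concerns one update and one constraint. It does not say whether a sequence of optimal updates stays small, or whether the iterates converge. For unsized updates the second question has a long history. Powell [10] proved that the BFGS method with Wolfe line searches converges on convex functions, and Byrd, Nocedal, and Yuan [11] treated the rest of the convex Broyden class except for DFP. Recently Liu, Wang, Wen, Yuan, and Zhang [12] showed that DFP can fail on strongly convex $C^2$ functions.

Less is known about sizing at every iteration. Oren [13] obtained a weak form of superlinear convergence for quadratic $f$. Nocedal and Yuan [14] proved global convergence on convex functions for the BFGS update of $(b/c)B_c$, which is not $\omega$-optimal in general when $n>2$. They also showed that its directions can remain badly scaled. The global results in [9] and [15] restrict the scaling, and [16] treats a Broyden class update from [1] rather than the two optimal ones. We know of no global convergence theorem, with Wolfe line searches in dimension $n$, for either optimal update. In particular, the numerical finding in [1] that sizing repairs the DFP method seems to have remained unproved.

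We improve the theorem of [1] so that it answers these questions. After some preliminaries in §2, we minimize $\omega(H_cB)$ in §3 over an arbitrary closed convex set of secant matrices that has an s.p.d. member. The minimizer $B_+$ is unique, it still arises by sizing and then updating, and it satisfies

$$\omega(H_cB)\ \ge\ \omega(H_cB_+)\,\omega(H_+B)\tag{1.1}$$

for every s.p.d. member $B$ of the set. Equality holds for affine sets. Optimality alone is (1.1) without its last factor. The inequality is a scale-free form of the Pythagorean inequality for Bregman projections [17], [8].

In §4 we take $B$ in (1.1) to be the average Hessian along the step. Potential arguments of this kind are familiar for $\psi$; see [5], [18]. What is special about $\omega$ is that the effect of a change in $G$ on $\log\omega(HG)$ has a bound that does not depend on $H$. We can therefore control the accumulated change with no prior bound on the matrices. We combine this with a recursion for $g^tHg$, a quantity whose use goes back to Powell [19].

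Our main results are in §5. They assume that $f$ is convex and $C^2$, with a bounded level set on which the Hessian is nonsingular, and that the constraint sets contain the average Hessians (or, in the dual form, their inverses). We prove global convergence with Wolfe line searches. If the unit step is tried first, we prove R-superlinear convergence. This becomes two-step Q-superlinear convergence when the Hessian is Hölder continuous at the solution. The examples in §6 show that the hypotheses on the Hessian are needed for the inverse-sized BFGS method, and that one-step Q-superlinear convergence can fail.

## 2. Preliminaries.

Let $A$ be s.p.d. or a product of two s.p.d. matrices. Then $A$ is diagonalizable, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$. We write

$$\kappa(A)=\lambda_1/\lambda_n,\qquad \ell(A)=n\log\omega(A).$$

Matrix inequalities refer to the Loewner order, $\|\cdot\|$ is the $\ell_2$ norm, and $\|v\|_H^2=v^tHv$. Part (i) below and the first inequality in (ii) are from [1, Prop. 2.1].

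**PROPOSITION 2.1.** *Let $A$ be as above, and let $H,U,V$ be* s.p.d.

(i) *$\omega(A)\ge1$, with equality if and only if $A$ is a multiple of $I$.*

(ii) *$(\kappa(A)+1)^2/(4\kappa(A))\le\omega(A)^n$, and $\log\kappa(A)\le\ell(A)+2\sqrt{\ell(A)}$.*

(iii) *$\omega(HV)\le\kappa(U^{-1}V)\,\omega(HU)$.*

(iv) *If $U,V\ge mI$ with $m>0$, then $\log\kappa(U^{-1}V)\le2\|U-V\|/m$.*

*Proof.* Part (i) is the arithmetic-geometric mean inequality. Applying that inequality after replacing both $\lambda_1$ and $\lambda_n$ by their average gives the first part of (ii). This can be written as $\kappa^{1/2}+\kappa^{-1/2}\le2e^{\ell/2}$, and so

$$\kappa^{1/2}\le e^{\ell/2}\bigl(1+\sqrt{1-e^{-\ell}}\bigr)\le e^{\ell/2+\sqrt\ell}.$$

For (iii), choose $\mu>0$ with $\mu U\le V\le\mu\kappa(U^{-1}V)U$. Use the upper bound in the trace and the lower bound in the determinant. For (iv), note that the eigenvalues of both $U^{-1}V$ and $V^{-1}U$ are at most $1+\|U-V\|/m$. □

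The next lemma expresses the new gradient through two numbers. One measures the error in the step length, and the other the error in the direction.

**LEMMA 2.1.** *Let $s=-tH_cg_c$ with $t>0$, and let $b>0$. Define*

$$r=\frac{g_+^ts}{g_c^ts},\qquad \delta=\Bigl(\frac{ac}{b^2}-1\Bigr)^{1/2},\qquad z=(1-r)g_++ry.$$

*Then $b/c=(1-r)/t$, and*

$$\|z\|_{H_c}=(1-r)\delta\|g_c\|_{H_c},\qquad \|g_+\|_{H_c}^2=\bigl(r^2+(1-r)^2\delta^2\bigr)\|g_c\|_{H_c}^2.\tag{2.1}$$

*Moreover, if $B_+$ is* s.p.d., *$B_+s=y$, and $\kappa=\kappa(H_cB_+)$, then*

$$1+\delta^2\le\frac{(\kappa+1)^2}{4\kappa},\qquad 1+\delta\le\kappa^{1/2}.\tag{2.2}$$

*Proof.* We have $z=g_+-rg_c$ and $z^tH_cg_c=0$. Since $y=z-(1-r)g_c$, it follows that

$$a=\|z\|_{H_c}^2+(1-r)^2\|g_c\|_{H_c}^2,\qquad b=t(1-r)\|g_c\|_{H_c}^2,\qquad c=t^2\|g_c\|_{H_c}^2.$$

This gives the formula for $b/c$, and also (2.1).

Now let $W=H_c^{1/2}B_+H_c^{1/2}$ and $v=W^{1/2}B_c^{1/2}s$. Then $a=v^tWv$, $b=v^tv$, and $c=v^tW^{-1}v$. The first part of (2.2) is therefore the Kantorovich inequality. It implies $\delta\le(\kappa^{1/2}-\kappa^{-1/2})/2\le\kappa^{1/2}-1$. □

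## 3. ω-optimal updates over convex sets.

We now allow constraints in addition to the secant equation. They may fix a sparsity pattern, known entries, signs, or eigenvalue bounds. A member of the constraint set is called *feasible* if it is s.p.d.

**THEOREM 3.1.** *Let $B_c$ be* s.p.d., *and let $y^ts>0$. Let $\Omega$ be a closed convex set of symmetric matrices that satisfy $Bs=y$, and assume that it has a feasible member. Then*

$$\begin{array}{ll}\min&\omega(H_cB)\\ \textit{subject to}&B\in\Omega,\quad B\ \text{s.p.d.}\end{array}\tag{3.1}$$

*has a unique solution. For a feasible $B_+$, with $\alpha=n/\operatorname{trace}(H_cB_+)$, the following are equivalent.*

(i) *$B_+$ solves* (3.1).

(ii) *$\operatorname{trace}(H_+B)\le\alpha\operatorname{trace}(H_cB)$ for every feasible $B$.*

(iii) *$\omega(H_cB)\ge\omega(H_cB_+)\,\omega(H_+B)$ for every feasible $B$.*

*If $\Omega$ is affine, then the solution satisfies* (ii) *and* (iii) *with equality. In all cases, the solution also minimizes $\psi(\alpha H_cB)$ over the feasible $B$.*

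*Proof.* For feasible $B$, the number $b/c=s^tBs/s^tB_cs$ lies between the extreme eigenvalues of $H_cB$. By Proposition 2.1 (ii), a bound on $\omega(H_cB)$ thus confines these eigenvalues to a compact subset of $(0,\infty)$. The level sets in (3.1) are therefore compact, and a solution exists.

Let $B_+$ be a solution, and let $B$ be feasible. Since $\operatorname{trace}(H_+B_+)=n$,

$$\frac{d}{d\tau}\,\ell\bigl(H_c(B_++\tau(B-B_+))\bigr)\Big|_{\tau=0}=\alpha\operatorname{trace}(H_cB)-\operatorname{trace}(H_+B).$$

This derivative is nonnegative, which proves (ii). If $\Omega$ is affine, then small negative $\tau$ are also allowed, and the derivative is zero.

For any two feasible matrices the determinants cancel in

$$\frac{\omega(H_cB_+)\,\omega(H_+B)}{\omega(H_cB)}=\frac{\operatorname{trace}(H_+B)}{\alpha\operatorname{trace}(H_cB)}.$$

Hence (ii) and (iii) are equivalent, and so are their equality cases. If (iii) holds, then $\omega(H_cB)>\omega(H_cB_+)$ unless $B$ is a multiple of $B_+$. The secant equation forces that multiple to be one. This proves (i) and uniqueness.

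Finally, $\min_{\tau>0}\psi(\tau A)=n+\ell(A)$, and the minimum is attained at $\tau=n/\operatorname{trace}(A)$. Thus

$$\psi(\alpha H_cB)\ge n+\ell(H_cB)\ge n+\ell(H_cB_+)=\psi(\alpha H_cB_+).\qquad\square$$

The last assertion says that $B_+$ is the $\psi$-least-change update of the sized matrix $B_c/\alpha$. For a sparsity pattern, it is Fletcher's update [7] of $B_c/\alpha$. The proof also shows that $\alpha B_+$ minimizes the convex function $\psi(H_cX)$ over the cone generated by the feasible matrices. So $B_+$ can be found from one convex program.

**COROLLARY 3.1.** *Let $B_c$ be* s.p.d., *and let $y^ts>0$. Let $\Omega$ be a closed convex set of symmetric matrices that satisfy $Hy=s$, with a feasible member. Then $\omega(B_cH)$ has a unique feasible minimizer $H_+$, and*

$$\omega(B_cH)\ge\omega(B_cH_+)\,\omega(B_+H)$$

*for every feasible $H$. Equality holds if $\Omega$ is affine.*

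*Proof.* Interchange $(B,s)$ and $(H,y)$ in the theorem. □

Condition (ii) lets us verify a proposed solution directly. We do this for several secant equations, where the result is a sized form of the block BFGS update [20].

**COROLLARY 3.2.** *Let $S,Y$ be $n\times q$ matrices such that $M=Y^tS$ is* s.p.d., *and let $\Omega=\{B=B^t:BS=Y\}$. Then the solution of* (3.1) *is given by*

$$H_+=\alpha PH_cP^t+SM^{-1}S^t,\qquad P=I-SM^{-1}Y^t,\qquad \alpha=\frac{q}{\operatorname{trace}(M^{-1}Y^tH_cY)}.\tag{3.2}$$

*Proof.* We have $P^tY=0$, and $P^tv=v$ whenever $S^tv=0$. Hence $H_+$ is s.p.d. and $H_+Y=S$. For $B\in\Omega$ we have $P^tBP=B-YM^{-1}Y^t$, so that

$$\operatorname{trace}(H_+B)=\alpha\operatorname{trace}(H_cB)-q+q=\alpha\operatorname{trace}(H_cB).$$

The choice $B=B_+$ shows that $\alpha=n/\operatorname{trace}(H_cB_+)$. Therefore condition (ii) of Theorem 3.1 holds. □

For $q=1$ we get $\alpha=b/a$, and (3.2) is the inverse-sized BFGS update of [1, Thm. 5.1]. Its dual is the sized DFP update.

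## 4. Accumulated change and decrease of the gradient.

The estimates in this section prepare for §5. In both sections we make the following assumption.

**(A)** The function $f$ is convex and $C^2$, the set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded, and $G(x)$ is s.p.d. at every $x\in\mathcal L$ that does not minimize $f$.

Every strongly convex $C^2$ function satisfies (A). Starting from $x_0$ and any s.p.d. $B_0$, we set

$$d_k=-H_kg_k,\qquad s_k=t_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k.$$

The step length $t_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\eta_1g_k^ts_k,\qquad g_{k+1}^ts_k\ge\eta_2g_k^ts_k,\tag{4.1}$$

where $0<\eta_1<\frac12$ and $\eta_1<\eta_2<1$. We assume that $g_k\ne0$ for all $k$, since otherwise a minimizer has been found. The average Hessian

$$G_k=\int_0^1G(x_k+\tau s_k)\,d\tau$$

is then s.p.d., and $G_ks_k=y_k$.

We call the iteration an *$\omega$-optimal method* if it has one of the following two forms.

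*Direct form.* For every $k$, $B_{k+1}$ is the update of Theorem 3.1 for a set $\Omega_k$ that contains $G_k$. We put $\ell_k=\ell(H_kB_{k+1})$ and $\Phi_k=\ell(H_kG_k)$.

*Inverse form.* For every $k$, $H_{k+1}$ is the update of Corollary 3.1 for a set $\Omega_k$ that contains $G_k^{-1}$. We put $\ell_k=\ell(B_kH_{k+1})$ and $\Phi_k=\ell(B_kG_k^{-1})$.

The method does not need to know $G_k$. With the secant equation as the only constraint, the two forms are the inverse-sized BFGS and sized DFP methods. In the direct form we may add any closed convex constraint that $G(x)$ satisfies throughout $\mathcal L$, since it passes to the average.

Let $r_k,\delta_k,z_k$ be the quantities of Lemma 2.1 at step $k$. We also write

$$\kappa_k=\kappa(H_kB_{k+1})=\kappa(B_kH_{k+1}),\qquad \theta_k=\frac{\|g_{k+1}\|_{H_k}}{\|g_k\|_{H_k}}=\bigl(r_k^2+(1-r_k)^2\delta_k^2\bigr)^{1/2}.$$

**THEOREM 4.1.** *Under* (A), *every $\omega$-optimal method satisfies, for all $N$,*

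$$\Phi_N+\sum_{k<N}\ell_k\ \le\ \Phi_0+n\sum_{k<N}\log\kappa(G_k^{-1}G_{k+1}).\tag{4.2}$$

*If $f$ is quadratic and every $\Omega_k$ is affine, then equality holds.*

*Proof.* In the direct form, Theorem 3.1 (iii) with $B=G_k$ and Proposition 2.1 (iii) give

$$\Phi_k\ge\ell_k+\ell(H_{k+1}G_k)\ge\ell_k+\Phi_{k+1}-n\log\kappa(G_k^{-1}G_{k+1}).$$

Both inequalities are equalities in the quadratic, affine case. Now sum over $k$. For the inverse form use Corollary 3.1, together with $\kappa(G_kG_{k+1}^{-1})=\kappa(G_k^{-1}G_{k+1})$. □

So the total change in the approximations is bounded by the initial error and the variation of the true Hessian. The sizing factors play no part in this bound. They also cancel in the next one.

**LEMMA 4.1.** *For all $N$,*

$$\|g_N\|_{H_0}\le\|g_0\|_{H_0}\prod_{k<N}\theta_k\kappa_k^{1/2}.\tag{4.3}$$

*If $0<\bar r\le1$ and $|r_k|\le\bar r$, then*

$$\theta_k\le\bar r\,\kappa_k^{1/\bar r}.\tag{4.4}$$

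*Proof.* Choose $\mu_k>0$ with $\mu_kH_k\le H_{k+1}\le\mu_k\kappa_kH_k$. The upper bound gives

$$\|g_{k+1}\|_{H_{k+1}}^2\le\mu_k\kappa_k\theta_k^2\|g_k\|_{H_k}^2,$$

and the lower bound gives $H_N\ge(\prod_{k<N}\mu_k)H_0$. Together these yield (4.3). By Bernoulli's inequality and (2.2),

$$\theta_k\le\bar r+2\delta_k\le\bar r(1+\delta_k)^{2/\bar r}\le\bar r\kappa_k^{1/\bar r}.\qquad\square$$

**LEMMA 4.2.** *Assume* (A), *and let $f_\infty=\lim f(x_k)$ for an $\omega$-optimal method. Suppose that $G$ is* s.p.d. *on $\mathcal K=\{x\in\mathcal L:f(x)\ge f_\infty\}$. Then*

$$\sum_{k<N}\log\kappa_k=o(N),\qquad \limsup_{k\to\infty}|r_k|\le\max\{\eta_2,1-2\eta_1\}<1.\tag{4.5}$$

*Proof.* The first condition in (4.1) implies $g_k^ts_k\to0$. Therefore

$$\int_0^1(1-\tau)s_k^tG(x_k+\tau s_k)s_k\,d\tau=f(x_{k+1})-f(x_k)-g_k^ts_k\to0.\tag{4.6}$$

Let $(x,s)$ be a limit point of the bounded sequence $(x_k,s_k)$. The limiting integrand is continuous and nonnegative, so it vanishes, and $s^tG(x)s=0$. Since $x\in\mathcal K$, we get $s=0$. Thus $s_k\to0$.

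On some compact neighborhood of $\mathcal K$, the Hessian is uniformly continuous and uniformly positive definite. For large $k$ this neighborhood contains the segment $[x_k,x_{k+1}]$. Hence $\|G_{k+1}-G_k\|\to0$, and $\log\kappa(G_k^{-1}G_{k+1})\to0$ by Proposition 2.1 (iv). Since $\Phi_N\ge0$, Theorem 4.1 shows that $E_N=\sum_{k<N}\ell_k$ is $o(N)$. Proposition 2.1 (ii) and the Cauchy–Schwarz inequality now give

$$\sum_{k<N}\log\kappa_k\le E_N+2\sqrt{NE_N}=o(N).$$

The second condition in (4.1) is $r_k\le\eta_2$. By uniform continuity, the integral in (4.6) equals

$$\bigl(\tfrac12+o(1)\bigr)y_k^ts_k=\bigl(\tfrac12+o(1)\bigr)(1-r_k)|g_k^ts_k|.$$

By the first condition in (4.1), it is at most $(1-\eta_1)|g_k^ts_k|$. Hence $\liminf r_k\ge2\eta_1-1$. □

## 5. Convergence of ω-optimal methods.

We begin with global convergence. No modulus of continuity of the Hessian is prescribed, and no bound on $B_k$ or $H_k$ is assumed.

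**THEOREM 5.1.** *Assume* (A). *Then every $\omega$-optimal method satisfies $f(x_k)\to\min f$ and $g_k\to0$. If, in addition, $G$ is* s.p.d. *at a minimizer $x^*$, then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\limsup_{k\to\infty}|r_k|\le\max\{\eta_2,1-2\eta_1\}<1.$$

*Proof.* Suppose first that Lemma 4.2 applies, and choose $\bar r$ with $\limsup|r_k|<\bar r<1$. Then (4.4) holds for large $k$. By (4.3) and (4.5),

$$\|g_N\|\le C\,\bar r^{\,N}\exp\Bigl(\bigl(\tfrac12+\tfrac1{\bar r}\bigr)\sum_{k<N}\log\kappa_k\Bigr)=\bar r^{\,N}e^{o(N)}.\tag{5.1}$$

If $f_\infty>\min f$, then $\mathcal K$ contains no minimizer, so the lemma does apply and $g_k\to0$. But convexity gives $f(x_k)-\min f\le\|g_k\|\operatorname{diam}\mathcal L$, which is a contradiction. Hence $f(x_k)\to\min f$. Every limit point of the iterates is then a minimizer, and so $g_k\to0$.

If $G(x^*)$ is s.p.d., then $x^*$ is the only minimizer, and there are positive constants with

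$$mI\le G(x)\le\bar mI,\qquad m\|x-x^*\|\le\|g(x)\|\le\bar m\|x-x^*\|,\qquad x\in\mathcal L.\tag{5.2}$$

The lemma applies again, and (5.1) gives the rate. □

**COROLLARY 5.1.** *On every strongly convex $C^2$ function, the sized* DFP *method and the inverse-sized* BFGS *method, with steps satisfying* (4.1), *converge at least R-linearly from every $x_0$ and every* s.p.d. *$B_0$.*

In particular, sized DFP converges on the functions constructed in [12] to defeat DFP.

For the rest of this section, $G_*=G(x^*)$ is s.p.d. We say that *the unit step is tried first* if $t_k=1$ whenever

$$f(x_k+d_k)\le f(x_k)+\eta_1g_k^td_k,\qquad |g(x_k+d_k)^td_k|\le\eta_2|g_k^td_k|.\tag{5.3}$$

This covers both weak and strong Wolfe searches that start from $t=1$.

**LEMMA 5.1.** *There is an $\epsilon_0>0$ such that* (5.3) *holds whenever*

$$\|x_k-x^*\|\le\epsilon_0,\qquad\|d_k\|\le\epsilon_0,\qquad|d_k^tG_*d_k+g_k^td_k|\le\epsilon_0|g_k^td_k|.$$

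*Proof.* Under these conditions $d_k^tG(x_k+\tau d_k)d_k=-(1+o(1))g_k^td_k$ as $\epsilon_0\to0$, uniformly for $\tau\in[0,1]$. Hence

$$f(x_k+d_k)-f(x_k)=\bigl(\tfrac12+o(1)\bigr)g_k^td_k,\qquad g(x_k+d_k)^td_k=o(1)\,g_k^td_k.$$

Now use $\eta_1<\frac12$ and $\eta_2>0$. □

A sized direction may have the wrong length, even near the solution. However, a step that fails for this reason alone is followed by a nearly parallel direction, whose length the secant equation has just corrected. This is the idea of the next proof.

**THEOREM 5.2.** *Assume* (A), *let $G_*$ be* s.p.d., *and let the unit step be tried first. Then every $\omega$-optimal method converges R-superlinearly, i.e.,*

$$\|x_k-x^*\|^{1/k}\to0.$$

*Proof.* Fix $\epsilon\in(0,1)$. We claim that there is a $\gamma>1$ such that, for all large $k$,

$$\max\{\kappa_k,\kappa_{k+1}\}\le\gamma\quad\Longrightarrow\quad\min\{\theta_k,\theta_{k+1}\}\le\epsilon.\tag{5.4}$$

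If not, there is a subsequence along which $\kappa_k,\kappa_{k+1}\to1$ and $\theta_k,\theta_{k+1}>\epsilon$. We take limits along this subsequence. By (2.2), $\delta_k,\delta_{k+1}\to0$.

Write $B=B_{k+1}$, $H=H_{k+1}$, and $\beta=r_k/(1-r_k)$. Lemma 2.1 gives

$$\|g_{k+1}+\beta y_k\|_{H_k}=(\delta_k/\theta_k)\|g_{k+1}\|_{H_k}.$$

We pass to the norm defined by $H$ and use $Hy_k=s_k$. This yields

$$\|d_{k+1}-\beta s_k\|_B\le\kappa_k^{1/2}(\delta_k/\theta_k)\|d_{k+1}\|_B.$$

Let $v=d_{k+1}/\|d_{k+1}\|_B$ and $u=\beta s_k/\|d_{k+1}\|_B$. Then $\|u-v\|_B\to0$ and $G_ku=Bu$.

Let $\mu=v^tG_{k+1}v$, which is the ratio $b/c$ at step $k+1$. Expanding the square shows that $\|G_{k+1}v-\mu Bv\|_H=\mu\delta_{k+1}$. Consequently

$$u^tG_{k+1}v=\mu(1+o(1)),\qquad u^tG_kv=u^tBv=1+o(1).$$

On the other hand, (5.2) gives $m\|u\|^2\le u^tG_ku=1+o(1)$ and $m\|v\|^2\le\mu$. Since $G_k,G_{k+1}\to G_*$, we obtain

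$$|u^t(G_{k+1}-G_k)v|=o(\sqrt\mu)=o(1+\mu).$$

Thus $\mu-1=o(1+\mu)$, and so $\mu\to1$.

By Lemma 2.1, $t_{k+1}=(1-r_{k+1})/\mu\ge(1-\eta_2)/\mu$. Hence $d_{k+1}=s_{k+1}/t_{k+1}\to0$. Moreover,

$$\frac{d_{k+1}^tG_*d_{k+1}}{|g_{k+1}^td_{k+1}|}=v^tG_*v=\mu(1+o(1))\to1.$$

Lemma 5.1 shows that eventually $t_{k+1}=1$. Then $r_{k+1}=1-\mu\to0$, and so $\theta_{k+1}\to0$. This contradiction proves (5.4).

Now divide the indices below $N$ into consecutive pairs. By (4.5), only $o(N)$ of the pairs violate the premise of (5.4). Also, $\theta_k\le\kappa_k$ for large $k$, by (4.4) with $\bar r=1$. Therefore (4.3) and (4.5) give

$$\|g_N\|\le C\,\epsilon^{N/2-o(N)}\prod_{k<N}\kappa_k^{3/2}=\epsilon^{N/2}e^{o(N)}.$$

Since $\epsilon$ is arbitrary, the result follows from (5.2). □

With a little more smoothness the accumulated change is finite, and we obtain a nonquadratic counterpart of Oren's result [13].

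**THEOREM 5.3.** *Assume* (A), *let $G_*$ be* s.p.d., *and suppose that $\|G(x)-G_*\|\le L\|x-x^*\|^p$ on $\mathcal L$ for some $L$ and some $p\in(0,1]$. Put $e_k=\|x_k-x^*\|$. Then every $\omega$-optimal method has the following properties.*

(i) *The matrices $B_k$ and $H_k$ are bounded, and $\sum\ell_k<\infty$.*

(ii) *$e_{k+1}/e_k\to0$ if and only if $r_k\to0$.*

(iii) *If the unit step is tried first, then*

$$\sum_k\Bigl(\frac{e_{k+2}}{e_k}\Bigr)^2<\infty,\qquad e_k\le\Bigl(\frac Kk\Bigr)^{k/4}\quad(k\ge1),$$

*for a constant $K$ that does not depend on $k$.*

*Proof.* We use $C$ for constants that do not depend on $k$. Since $f(x_k)$ decreases, (5.2) gives $e_{k+1}\le Ce_k$. Hence $\|G_k-G_*\|\le Ce_k^p$, which is summable by Theorem 5.1. By Proposition 2.1 (iv), the right-hand side of (4.2) is bounded. Thus $\sum\ell_k<\infty$, and $\Phi_k$ is bounded.

Proposition 2.1 (ii) and (5.2) now bound $\kappa(B_k)$. The Rayleigh quotient $s_k^tB_{k+1}s_k/s_k^ts_k$ lies in $[m,\bar m]$, and (i) follows. Also, $1+\delta_k^2\le\exp(\ell_k)$ by (2.2) and Proposition 2.1 (ii), so that

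$$\sum_k\delta_k^2<\infty.\tag{5.5}$$

By (i) and (5.2), the ratio $e_{k+1}/e_k$ lies between two fixed positive multiples of $\theta_k$. Part (ii) follows from the formula for $\theta_k$, since $\delta_k\to0$ and $r_k$ is bounded.

For (iii), let

$$w=g_{k+1}+G_*d_{k+1}=(I-G_*H_{k+1})g_{k+1}.$$

We have

$$g_{k+1}=\frac{z_k-r_ky_k}{1-r_k},\qquad (I-G_*H_{k+1})y_k=(G_k-G_*)s_k.$$

Since $r_k\le\eta_2$, it follows from (2.1) and (i) that

$$\|w\|\le C(\delta_k+e_k^p)e_k.$$

Next observe that $d_{k+1}^tG_*d_{k+1}+g_{k+1}^td_{k+1}=d_{k+1}^tw$. By (i) and Lemma 5.1, there is an $\epsilon_1>0$ such that, for large $k$, the inequality $\|w\|\le\epsilon_1\|g_{k+1}\|$ forces $t_{k+1}=1$. In that case $\|g_{k+2}-w\|\le Ce_{k+1}^{1+p}$. In the other case,

$$e_{k+2}\le Ce_{k+1}\le C\|g_{k+1}\|\le C\|w\|/\epsilon_1.$$

In both cases $e_{k+2}\le C(\delta_k+e_k^p)e_k$. By (5.5), the sum in (iii) has a finite value $\Sigma$.

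Finally, the arithmetic-geometric mean inequality gives $e_{2j+i}\le e_i(\Sigma/j)^{j/2}$ for $i=0,1$ and $j\ge1$. This implies the stated bound for a suitable $K$. □

## 6. Concluding remarks and counterexamples.

We have shown that the optimality theorem of [1] holds over convex sets and with a remainder factor, and that this factor makes the optimal methods converge. We now test the hypotheses.

One might expect convergence for all convex $C^2$ functions with bounded level sets, as in [10] and [14]. This is false for the inverse-sized BFGS method. Our example is a self-similar orbit, a device used for nonconvex BFGS counterexamples by Dai [21] and Mascarenhas [22].

We need the following theorem of Azagra and Mudarra [23, Thm. 1.3]. Values $f_k$ and gradients $g_k$ at distinct points $x_k$ are interpolated by a convex function with Lipschitz gradient if, for some $\epsilon>0$,

$$D_{jk}\equiv f_j-f_k-g_k^t(x_j-x_k)\ge\epsilon\|g_j-g_k\|^2\quad\text{for all }j,k.\tag{6.1}$$

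**PROPOSITION 6.1.** *Let $n=3$ and $\eta_1\le0.15$. In each of the following classes there is a function $f$ on which a run of the inverse-sized* BFGS *method converges to a nonstationary point, although every step minimizes $f$ along its line and satisfies* (4.1):

(i) *the strongly convex functions with Lipschitz gradient;*

(ii) *the convex $C^2$ functions with bounded level sets.*

*Proof.* We construct the iterates, then the function values, and then $f$.

*The iterates.* Let

$$\alpha=\tfrac57,\qquad\alpha<\rho\le\rho_0=\tfrac{125}{168},\qquad\lambda=\alpha\sqrt{\rho(\alpha+\rho)}.$$

Then $\lambda=\rho$ if $\rho=\rho_0$, and $\rho<\lambda<1$ otherwise. Put

$$\xi=\frac{\lambda}{\rho-\alpha},\qquad\sigma=\frac{\alpha^2}{\lambda^2},\qquad\tau=\frac{\alpha(\rho-\alpha)}{\lambda^2},\qquad T=\begin{pmatrix}0&-\lambda\\1&\alpha\end{pmatrix},\qquad A=\begin{pmatrix}T&0\\0&\rho\end{pmatrix}.$$

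The eigenvalues of $T$ are nonreal, with modulus $\sqrt\lambda$. Let

$$v=(1,0,1)^t,\qquad s_0=Av=(0,1,\rho)^t,\qquad w=(0,1,-\xi)^t,\qquad x_0=(A-I)^{-1}s_0,$$

$$g_0=\frac{\rho}{\rho^2-\alpha\rho+\lambda}(\rho-\alpha,\,-\lambda,\,\alpha-\rho)^t,\qquad H_0=vv^t+\sigma s_0s_0^t+\tau ww^t.$$

The vectors $v,s_0,w$ are independent, so $H_0$ is s.p.d. For all integers $k$, define

$$x_k=A^kx_0,\qquad g_k=(\rho A^{-t})^kg_0,\qquad H_k=\rho^{-k}A^kH_0(A^t)^k.$$

Multiplication gives

$$g_0^tv=g_0^tw=0,\qquad g_0^ts_0=-\rho,\qquad y_0=(\alpha\rho/\lambda,\,\rho,\,0)^t.$$

Hence $H_0g_0=-\sigma\rho s_0$, $g_1^ts_0=0$, $b=\rho$, and

$$a=\alpha^2\rho^2/\lambda^2+(\sigma+\tau)\rho^2=\rho/\alpha.$$

The sizing factor $b/a$ is thus $\alpha$.

Let $P=I-s_0y_0^t/\rho$, $q=(1,-\alpha/\lambda,0)^t$, and $e=(0,0,1)^t$. Then $Ps_0=0$, and

$$Pv=q+(1-\alpha\rho/\lambda)e,\quad Pw=-(\xi+\rho)e,\quad As_0=-\lambda q+\rho^2e,\quad Aw=-\lambda q-\rho\xi e.$$

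So both $\alpha PH_0P^t$ and $\rho^{-1}A(\sigma s_0s_0^t+\tau ww^t)A^t$ have the form $[q\ e]\,Z\,[q\ e]^t$ with $Z$ symmetric. In both cases, $Z$ has first row $(\alpha,\ \alpha(1-\alpha\rho/\lambda))$ and determinant $\alpha^2\tau(\xi+\rho)^2$. The two matrices are therefore equal. Adding $s_0s_0^t/\rho$ to each shows that $H_1$ is the update (3.2) of $H_0$.

The update commutes with the substitution $(H,s,y)\mapsto(\rho^{-1}AHA^t,As,\rho A^{-t}y)$. Hence $H_{k+1}$ is the update of $H_k$ for every $k$. Also, $H_kg_k=-\sigma\rho s_k$ and $g_{k+1}^ts_k=0$.

*The values.* Write $x_k=(u_k,h_k)$ and $g_k=(\bar g_k,\gamma)$, with $u_k,\bar g_k\in\Re^2$. The number $\gamma$ is nonzero and does not depend on $k$. Let $m_l=\bar g_0^tu_l$. Then

$$\bar g_k^tu_j=\rho^km_{j-k},\qquad m_{l+1}=\alpha m_l-\lambda m_{l-1}.$$

We set $f_k=\frac12m_0\rho^k+\gamma h_k$, which gives

$$D_{jk}=\tfrac12m_0(\rho^j+\rho^k)-\rho^km_{j-k}.$$

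Suppose first that $\rho=\rho_0$. Then $u_0=(125,-168)^t/173$ and $\bar g_0=(5,-125)^t/173$. Thus $m_0=125/173$, $m_1=0$, and

$$m_l=-m_0\rho^{l/2}\,\frac{\sin((l-1)\vartheta)}{\sin\vartheta},\qquad\cos^2\vartheta=\frac6{35},\qquad\frac\pi3<\vartheta<\frac\pi2.$$

For $l=1,2,3,-2,-3$ we have $m_l\le0$. For $l=-1$ we have $m_l\le0.83\,m_0\rho^{l/2}$. For $|l|\ge4$ we have $m_l\le1.1\,m_0\rho^{l/2}$ and $\rho^{l/2}+\rho^{-l/2}\ge2.34$, since $\rho<3/4$. In all cases,

$$2m_l\le0.95\,m_0(1+\rho^l),\qquad l\ne0.$$

This remains true, with $0.96$ in place of $0.95$, for $\rho$ near $\rho_0$. Indeed, $|m_l|\le C\lambda^{l/2}$ and $\rho<\sqrt\lambda<1$ hold uniformly there. So $m_l/(1+\rho^l)\to0$ uniformly as $|l|\to\infty$, and continuity takes care of the finitely many remaining $l$. For such $\rho$,

$$D_{jk}\ge0.02\,m_0(\rho^j+\rho^k),\qquad j\ne k.\tag{6.2}$$

The ratio $(f_k-f_{k+1})/|g_k^ts_k|$ does not depend on $k$, and it equals $53/346>0.15$ at $\rho_0$. Hence (4.1) holds for $\rho$ near $\rho_0$. Since $x_k\to0$ and $\gamma\ne0$, it only remains to interpolate the data for $k\ge0$.

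*Class* (i). Take $\rho=\rho_0$. Then $\|x_k\|+\|\bar g_k\|\le C\rho^{k/2}$ for $k\ge0$. By (6.2), there is an $\epsilon\in(0,1)$ with

$$D_{jk}\ge\epsilon\bigl(\|x_j-x_k\|^2+\|g_j-g_k\|^2\bigr).$$

The data $f_k-\frac\epsilon2\|x_k\|^2$ and $g_k-\epsilon x_k$ therefore satisfy (6.1) with the constant $\epsilon/4$. We interpolate them and add $\frac\epsilon2\|x\|^2$.

*Class* (ii). Take $\rho<\rho_0$ near $\rho_0$. For $u\in\Re^2$, define

$$L_k(u)=\bar g_k^tu-\tfrac12m_0\rho^k,\qquad\varphi_0(u)=\sup_{k\in\mathbb Z}L_k(u).$$

We have $\|\bar g_k\|\le C(\rho/\sqrt\lambda)^k$. Uniformly on bounded sets, then, $L_k\to0$ as $k\to\infty$ and $L_k\to-\infty$ as $k\to-\infty$. So $\varphi_0$ is finite and convex. It satisfies $\varphi_0(Tu)=\rho\varphi_0(u)$, because $L_{k+1}(Tu)=\rho L_k(u)$. Moreover, $L_0(u_0)>0$, and $L_0(u_0)-L_k(u_0)=D_{0k}>0$ for $k\neq0$. Hence $\varphi_0=L_0$ near $u_0$.

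Identify $\Re^2$ linearly with $\mathbb C$ in such a way that $T$ is multiplication by a complex number. Let $\nu$ be a smooth probability density on $\mathbb C$ with mean $1$, supported in a small disk about $1$. Set

$$\varphi(u)=\int\varphi_0(\zeta u)\,\nu(\zeta)\,d\zeta.$$

This function is convex and satisfies $\varphi(Tu)=\rho\varphi(u)$. It equals $L_0$ near $u_0$, and hence $L_k$ near $u_k$. The substitution $\zeta'=\zeta u$ shows that it is smooth for $u\ne0$. By self-similarity, its derivatives of order $j\le2$ are $O(\|u\|^{\beta-j})$ at the origin, where $\beta=2\log\rho/\log\lambda>2$. Thus $\varphi\in C^2$. For $x=(u,h)$ and $R>\sup_{k\ge0}\|x_k\|$, the function

$$f(x)=\varphi(u)+\gamma h+\max\{0,\|x\|-R\}^3$$

has the required properties. □

Our second example concerns the rate. It has the alternating scaling error found in [14], here with unit steps throughout. We realize the iterates by local perturbations of a quadratic, a standard technique that is also used in [12]. For $n=2$ we have $\omega(A)=\omega(A^{-1})$, so the inverse-sized BFGS and sized DFP updates coincide.

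**PROPOSITION 6.2.** *Let $n=2$, and let $\eta_1,\eta_2$ be as in* (4.1). *There are a strongly convex $C^\infty$ function, with minimizer $0$, and a run of the inverse-sized* BFGS *method such that* (5.3) *holds and $t_k=1$ for every $k$, while*

$$\liminf_{j\to\infty}\frac{\|x_{2j+1}\|}{\|x_{2j}\|}>0.$$

*Proof.* Choose $\epsilon>0$ so small that $|\log\mu|\le3\epsilon$ implies $|1-\mu|<\min\{\eta_2,\frac14\}$ and $1-\mu/2>\eta_1$. We prescribe the values $f(x_k)=\frac12\|x_k\|^2$. The gradients are $g_k=x_k$ for even $k$, and $g_k=x_k+p_k$ for odd $k$.

Suppose that $k$ is even and that $x_k\ne0$ is an eigenvector of $H_k$. Let its eigenvalue $\mu$ satisfy $\epsilon\le|\log\mu|\le3\epsilon$, and let the other eigenvalue be $\nu\ne\mu$. We start with $\|x_0\|=1$, $\log\mu=2\epsilon$, and $\nu=1$.

The unit step gives $s_k=-\mu x_k$ and $x_{k+1}=(1-\mu)x_k$. With $p=p_{k+1}$, we have $y_k=s_k+p$. By the secant equation, the next unit step leads to

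$$x_{k+2}=x_k-H_{k+1}x_k=-H_{k+1}p/\mu.$$

The matrices $H_{k+1}$ and $H_{k+2}$ are smooth functions of $p$ near $0$, and both equal $H_k/\mu$ at $p=0$. Hence $p\mapsto x_{k+2}$ vanishes at $0$ and has a nonsingular derivative there. Also, $H_{k+2}$ has a smooth unit eigenvector $v(p)$ for its simple eigenvalue near $\nu/\mu$. By the implicit function theorem, the equation $x_{k+2}(p)=\tau v(p)$ has a solution $p(\tau)$ that tends to $0$ with $\tau$.

We take $\tau>0$ small. Then the situation at step $k$ recurs at step $k+2$, with $(\mu,\nu)$ replaced by a pair as close as we wish to $(\nu/\mu,1)$. If the errors in the logarithms at the $j$th stage are at most $2^{-j-3}\epsilon$, then the conditions on $\mu$ and $\nu$ hold at every stage.

As $\tau\to0$, the pair

$$\Bigl(r_i,\ \frac{f(x_i)-f(x_{i+1})}{|g_i^ts_i|}\Bigr)$$

tends to $(1-\mu,\,1-\mu/2)$ for $i=k$, and to $(0,\frac12)$ for $i=k+1$. So (5.3) holds at both steps. Given $\epsilon'>0$, we can also ensure that $\|x_{k+2}\|\le\frac14\|x_{k+1}\|$ and $\|p_{k+1}\|\le\epsilon'\|x_{k+1}\|^{k+1}$.

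Let $\chi$ be smooth, equal to one near $0$, and supported in the ball of radius $\frac12$. Put

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ \mathrm{odd}}\chi\Bigl(\frac{x-x_k}{\|x_k\|}\Bigr)p_k^t(x-x_k).$$

The supports of the terms are disjoint, and each contains only one iterate. The derivatives of order $j$ of the $k$th term are $O(\epsilon'\|x_k\|^{k+1-j})$. Thus $f\in C^\infty$, $g(0)=0$, and $\|G(x)-I\|=O(\epsilon')$ uniformly in $x$. For small $\epsilon'$ the function is strongly convex, and it interpolates the data. Finally, $\|x_{k+1}\|/\|x_k\|=|1-\mu|\ge1-e^{-\epsilon}$ for even $k$. □

The following table collects the results for strongly convex $f$.

*Convergence of $\omega$-optimal methods with Wolfe steps.*

| Smoothness of $f$ | Any Wolfe steps | Unit step tried first |
|---|---|---|
| Lipschitz gradient | inverse-sized BFGS can fail ($n=3$, $\eta_1\le0.15$) | not studied here |
| continuous Hessian | R-linear | R-superlinear |
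| Hölder continuous Hessian | Q-superlinear if and only if $r_k\to0$ | two-step Q-superlinear, and not one-step in general |

Several questions remain. We have no analogue of Proposition 6.1 for the sized DFP method. Our theorems do not cover switching between the direct and inverse forms, because the two forms use different potentials $\Phi_k$. Nor do they cover secant equations from earlier steps, which $G_k$ need not satisfy when $f$ is not quadratic. Finally, we have made no numerical tests, and the cost of solving (3.1) for a given structure has still to be studied.
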